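# How many labels does it take to see time-series dependence?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A representation of a time series can be learned without feedback by maximizing its time-series information over the maps into a set of $K$ labels. We ask when this criterion vanishes on every such map although the series is dependent. For sources with $m\ge2$ hidden states and nonatomic observations, exactly $\lceil\log_2(m+2)\rceil$ labels are needed to rule this out, and exactly $\lfloor\log_2 m\rfloor+2$ are needed to determine the distribution of the source. The classical theory of such sources gives bounds linear in $m$. For Markov processes of order $k$, exactly $k+1$ labels are needed to see dependence. For stationary ergodic processes no number is enough: all $K$-label representations can be i.i.d. while no representation of any size has entropy rate above $\log_2K$. As an application, we obtain a criterion for when to stop enlarging the label set.

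## I. Introduction

When observations are plentiful and feedback is absent, the dependence between observations can serve as the learning signal. Ryabko [1] formalized this as follows. Given a stationary series $X=(X_i)$ with values in a large space $\mathcal X$, one looks for a function $f$ into a finite set of labels that maximizes the *time-series information* $I_\infty(f)$. This quantity measures the dependence in $f(X):=(f(X_i))$. Call $f$ *ideal* if each $X_i$ is independent of all the other observations given $f(X_i)$. The main theorem of [1] says that, if there is an ideal function into the chosen label set, then the maximizers are exactly the ideal functions.

The learner, however, does not know how many labels an ideal function needs. With too few, one might hope to capture at least some of the dependence. This leads to the following question.

*Can a dependent series look i.i.d. under every representation with $K$ labels, and how much memory does it need to do so?*

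We show that it can, for every $K$, and we find the exact price. A finite-state source with nonatomic observations needs

$$2^K-1$$

hidden states, and this many are enough. Two different sources can agree under all $K$-label representations as soon as they have $2^{K-1}$ states each, and not before. A Markov process needs order $K$.

The lower bounds give a converse to the theorem of [1] in which no ideal function is assumed to exist. If a representation of such an $m$-state source cannot be improved by using $\lfloor\log_2m\rfloor+2$ times as many labels, then it is ideal.

Finally, without a bound on memory, the hidden dependence can be as strong as possible. There is an ergodic series on $[0,1]$ whose binary representations are all i.i.d., and in which the first $j$ binary digits of the observations together have entropy rate one bit, for every $j$.

### A. Examples

*1) Example 1: a turning wheel.* A wheel is set to a uniformly random angle and photographed. It is then advanced by a uniform amount of at most half a turn and photographed again. The experiment is repeated independently, and a random shift of time by 0 or 1 makes the series of angles stationary. The density $p$ of one pair satisfies $p(x,x')+p(x',x)=2$ almost everywhere. Hence both angles fall in a set of measure $\alpha$ with probability $\alpha^2$, whatever the set. Every binary representation is therefore i.i.d., whereas three equal arcs reveal the direction of rotation.

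*2) Example 2: an unknown alphabet.* Suppose that the observations are noisy images of 26 letters and that reading the letter is an ideal representation. A learner who guesses that there are 25 letters may face an objective that is identically zero. By our results, this requires a source with at least $2^{25}-1$ states. If the source has at most 1000 states, then 10 labels always reveal dependence when there is any, and the representations with 11 labels determine the whole distribution.

### B. Prior work

The criterion $I_\infty$ and the ideal case come from [1], where the label set is fixed in advance. Information-theoretic lumping of Markov chains [2], [3] studies what a given or optimized map preserves. Our question concerns what all the maps of a given size miss, and we are not aware of an earlier treatment. Stationary $N$-tuplewise independent sequences [4] hide dependence from an observer who is limited in the number of time points. Here the number of time points is unlimited.

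The closest result for finite-state sources is classical [5]: two different sources with $m$ and $m'$ states differ on a word of length at most $m+m'-1$. Giving one label to each letter of this word and one to everything else shows that $m+m'$ labels distinguish them. For nonatomic sources we reduce this to $\lfloor\log_2(m+m')\rfloor+1$.

Our main tool, Lemma 2, extends Nisan's exponential lower bound for the noncommutative determinant [6] to every nonzero series, of any degree, that vanishes on all tuples of deficient rank. Commutative lower bounds for determinantal ideals appear in [7], [8]. In particular, Andrews and Forbes [8] show that the determinant has the smallest space of partial derivatives in its ideal. This does not give what we need, because a source with few states can have exponentially many independent partial derivatives. Recent identity tests for noncommutative branching programs (see [9]) substitute matrices of polynomial size for the variables, whereas Lemma 2 reduces the number of variables to a logarithm.

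Our constructions use the familiar vanishing of determinants on linearly dependent vectors. The use of Baire's theorem together with semicontinuity of entropy follows Sigmund [10].

### C. Organization

Section II gives the definitions. Section III contains the main result, on finite-state sources, and its application to choosing the label set. Section IV treats Markov processes, and Section V general stationary ones. Section VI lists open questions. The two longer proofs are in the Appendix.

## II. Preliminaries

Let $\mathcal X$ be a Polish space. All processes $X=(X_i)_{i\in\mathbb Z}$ are stationary, and $\mu$ denotes the distribution of $X_0$. A process is *nonatomic* if $\mu$ has no atoms. Logarithms are binary, $[K]:=\{1,\dots,K\}$, and $\mathcal F_K$ is the set of Borel maps $\mathcal X\to[K]$. Throughout, $K\ge2$.

With $h$ denoting Shannon entropy, put

$$h_0(f):=h(f(X_0)),\qquad h_k(f):=h\big(f(X_k)\mid f(X_0),\dots,f(X_{k-1})\big),$$

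and let $h_\infty(f):=\lim_k h_k(f)$ be the entropy rate. Following [1], define

$$I_k(f):=h_0(f)-h_k(f),\qquad I_\infty(f):=\sum_{k\ge1}\frac{I_k(f)}{k(k+1)}.$$

Thus $I_\infty(f)=0$ if and only if $f(X)$ is i.i.d.

**Definition 1.** Two processes $X,X'$ are *$K$-equivalent* if $f(X)$ and $f(X')$ have the same distribution for every $f\in\mathcal F_K$. A process is *$K$-white* if $I_\infty(f)=0$ for every $f\in\mathcal F_K$, that is, if it is $K$-equivalent to the i.i.d. process with the same marginal.

Let $\mathcal V$ be the space of bounded Borel functions on $\mathcal X$, and write $\mu(v):=\int v\,d\mu$. A *word* over a vector space is a finite, possibly empty, sequence $v_1\cdots v_n$ of its elements, called *letters*. The distribution of $X$ is determined by its moments

$$M_X(v_1\cdots v_n):=\mathbb E\prod_{i=1}^n v_i(X_i),\qquad v_i\in\mathcal V.$$

**Lemma 1.** *Let $X,X'$ be $K$-equivalent, and let $P(X_i=X_j)=0$ for $i\ne j$. Then $M_X=M_{X'}$ on every word whose letters, together with the constant $1$, span a space of dimension at most $K$.*

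*Proof.* Let $W_1,\dots,W_K$ be nonnegative simple functions with sum 1. Take a refining sequence of finite Borel partitions that separates points, with all the $W_y$ constant on cells. Fix $n$. For a partition in this sequence, put

$$\delta:=\sum_{1\le i<j\le n}\ \sum_{\text{cells }C}P(X_i\in C,\ X_j\in C).$$

This number tends to 0 along the sequence. It is the same for $X'$, since each term involves only a binary representation.

Choose $f$ at random by labelling the cells independently, giving $C$ the label $y$ with probability $W_y(C)$. Points in distinct cells receive independent labels. Hence the average over $f$ of $P(f(X_i)=y_i,\ i\le n)$ is within $\delta$ of $M_X(W_{y_1}\cdots W_{y_n})$, and likewise for $X'$. The two averages coincide, so the two moments coincide.

Given simple functions $u_1,\dots,u_{K-1}$, take $W_y:=1/K+\eta u_y$ for $y<K$ and $W_K:=1-\sum_{y<K}W_y$, with $\eta>0$ small. By multilinearity, $M_X=M_{X'}$ on words over the span of $1,u_1,\dots,u_{K-1}$. Uniform approximation extends this to arbitrary $u_y\in\mathcal V$. ∎

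## III. The number of labels for finite-state sources

**Definition 2.** An *$m$-state source* is given by an $m\times m$ matrix $(A_{st})$ of nonnegative measures on $\mathcal X$ and a probability row vector $\pi$. Writing $A(v):=(\int v\,dA_{st})_{s,t}$, we require that $A(1)$ be stochastic and that $\pi A(1)=\pi$. The output process is defined by

$$M_X(v_1\cdots v_n)=\pi A(v_1)\cdots A(v_n)\mathbf 1. \tag{1}$$

In other words, from state $s$ the source moves to $t$ and emits a point of $dx$ with probability $A_{st}(dx)$. Every stationary hidden Markov model with $m$ states is such a source. Conversely, an $m$-state source is a hidden Markov model whose states are the $m^2$ transitions.

States with $\pi_s=0$ can be added or deleted freely, and for the other states $A_{st}\le\mu/\pi_s$. So the distribution of $(X_1,\dots,X_n)$ is absolutely continuous with respect to $\mu^n$, and Lemma 1 applies to nonatomic sources.

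The next lemma is the source of the exponential bounds. A real function $T$ on words over a real vector space $V$ has a *linear realization of dimension $d$* if

$$T(v_1\cdots v_n)=aA(v_1)\cdots A(v_n)b\qquad(n\ge0)$$

for a row vector $a$, a column vector $b$ and a linear map $A:V\to\mathbb R^{d\times d}$. For a word $u$, we write $A(u)$ for the corresponding product of matrices.

**Lemma 2.** *Let $\dim V=r$. Suppose that $T$ is not identically zero, but vanishes on every word whose letters lie in a common proper subspace of $V$. Then every linear realization of $T$ has dimension $d\ge2^r$.*

*Proof.* We use induction on $r$. For $r=0$ the claim is $d\ge1$, which holds since $T\ne0$. Let $r\ge1$.

Let $s$ be the least integer for which there are a hyperplane $H\subset V$ and a word with $T\ne0$ that has exactly $s$ letters outside $H$. By assumption, $s\ge1$. Fix such an $H$, and put

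$$\mathcal L:=\operatorname{span}\{aA(u)\},\qquad \mathcal R:=\operatorname{span}\{A(u)b\},$$

where $u$ ranges over the words over $H$. Since $T$ vanishes on all these words, $\mathcal L$ annihilates $\mathcal R$. Therefore

$$d\ge\dim\mathcal L+\dim\mathcal R. \tag{2}$$

Consider the words with $T\ne0$ and exactly $s$ letters outside $H$. Each has the form $u_0\,e\,w$, where $e$ is its first letter outside $H$. Choose one for which $w$ is shortest. For words $u$ over $H$, define

$$F(u):=T(u\,e\,w).$$

Then $F(u_0)\ne0$. The space $\mathcal L$ contains $a$ and is invariant under right multiplication by $A(v)$ for $v\in H$. So $F$ has a linear realization of dimension $\dim\mathcal L$.

We claim that $F(u)=0$ whenever the letters of $u$ lie in a proper subspace of $H$. Choose a linear form $\lambda$ on $H$ that vanishes on these letters, together with $z\in H$ such that $\lambda(z)=1$. The word $u\,z\,w$ has $s-1$ letters outside $H$. Keep these, and replace every other letter $v$ by $v+t\lambda(v)e$. The new word has at most $s-1$ letters outside the hyperplane

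$$H_t:=\{v+t\lambda(v)e:\ v\in H\}.$$

By the minimality of $s$, the function $T$ vanishes on it for every real $t$. Taking the coefficient of $t$ gives

$$T(u\,e\,w)+\sum_{i:\,w_i\in H}\lambda(w_i)\,T(u\,z\,w^{(i)})=0, \tag{3}$$

where $w^{(i)}$ is $w$ with its $i$th letter replaced by $e$. Each word $u\,z\,w^{(i)}$ has exactly $s$ letters outside $H$, and the first of them is followed by fewer letters than there are in $w$. By the choice of $w$, every term of the sum in (3) is zero. This proves the claim.

The induction hypothesis, applied to $F$, gives $\dim\mathcal L\ge2^{r-1}$. Reversing all words and transposing the matrices leaves $s$ unchanged and allows the same $H$. Hence also $\dim\mathcal R\ge2^{r-1}$, and (2) finishes the proof. ∎

In the other direction, a linear realization can be turned into a source without adding states.

**Lemma 3.** *Let $E$ be a real vector space of dimension $m$, and let $b\in E$ and $a\in E^*$ satisfy $ab=1$. Let $\beta:\mathcal X\to\operatorname{End}(E)$ be bounded and Borel, with $\int\beta\,d\mu=0$ and $a\beta(x)b=0$ for all $x$. Put*

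$$B(v):=\int v\beta\,d\mu,\qquad G(v_1\cdots v_l):=aB(v_1)\cdots B(v_l)b.$$

*For all small $\varepsilon>0$ there is an $m$-state source with marginal $\mu$ and moments*

$$M_X(v_1\cdots v_n)=\sum_{S\subset[n]}\varepsilon^{|S|}\prod_{i\notin S}\mu(v_i)\prod_J G(v_J), \tag{4}$$

*where $J$ runs over the maximal intervals of $S$ and $v_J$ is the corresponding subword. If $\beta(x)$ depends only on the label $f^*(x)$, then $f^*$ is ideal.*

*Proof.* Since $ab=1$, there is a basis in which $b=\mathbf 1$ and $a=(1/m,\dots,1/m)$. In this basis, set

$$A_{st}(dx):=\big(1/m+\varepsilon\beta_{st}(x)\big)\mu(dx),\qquad \pi:=a.$$

These measures are nonnegative for small $\varepsilon$, and $A(v)=\mu(v)\,ba+\varepsilon B(v)$. So $A(1)=ba$ is stochastic with invariant vector $\pi$, and $aA(v)b=\mu(v)$. Expanding (1) gives (4).

Under the last assumption, the density of $(X_1,\dots,X_n)$ with respect to $\mu^n$ depends only on the labels $f^*(x_i)$. Given its own label and the other observations, $X_i$ therefore has distribution $\mu$ conditioned on that label. ∎

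We can now state the main result.

**Theorem 1.** *Let $\mu$ be nonatomic.*

*(i) There is a $K$-white $m$-state source with marginal $\mu$ that is not i.i.d. if and only if $m\ge2^K-1$.*

*(ii) There are two $K$-equivalent $m$-state sources with marginal $\mu$ and different distributions if and only if $m\ge2^{K-1}$.*

*In both cases the sources can be chosen to have an ideal representation with $K+1$ labels.*

The proof is in the Appendix. Solving for $K$ gives the two numbers of labels stated in the abstract.

### A. When to stop adding labels

Theorem 1 shows that the maximal time-series information, as a function of the number of labels, can stay constant for a while and then increase. It also limits how long this can last.

**Corollary 1.** *Let $X$ be a nonatomic $m$-state source, and let $K:=\lfloor\log m\rfloor+2$. A function $f\in\mathcal F_L$ is ideal if and only if $I_\infty(f)\ge I_\infty(g)$ for all $g\in\mathcal F_{KL}$.*

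*Proof.* By [1, Theorem 1], an ideal function maximizes $I_\infty$ among the functions into any finite set containing its range. This gives one direction.

For the other, take $g\in\mathcal F_K$ and put $Y_i:=f(X_i)$, $Z_i:=g(X_i)$. The pair $(f,g)$ has $KL$ labels, and $I_k(f,g)\ge I_k(f)$ by data processing. The hypothesis forces equality for every $k$. By the chain rule,

$$0=\sum_{k=1}^{n-1}\big(I_k(f,g)-I_k(f)\big)=\sum_{i=1}^n h(Z_i\mid Y_i)-h(Z_1,\dots,Z_n\mid Y_1,\dots,Y_n).$$

The right-hand side is the relative entropy of the distribution of $(Y_i,Z_i)_{i\le n}$ with respect to $P(y_1,\dots,y_n)\prod_iP(z_i\mid y_i)$. So these two distributions are equal.

Obtain $X'$ by redrawing each $X_i$ independently from $\mu(\,\cdot\mid f=Y_i)$. We have just shown that $X$ and $X'$ are $K$-equivalent. Moreover, $X'$ is an $m$-state source with marginal $\mu$, given by $A'(v):=A(\mathbb E_\mu[v\mid f])$. Since $m<2^{K-1}$, Theorem 1(ii) shows that $X$ and $X'$ have the same distribution. The function $f$ is ideal for $X'$ by construction, and so also for $X$. ∎

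Theorem 1(i), with $f$ constant, shows that the factor $K$ cannot be lowered by more than one.

### B. Observations with atoms

The absence of atoms lets deterministic representations imitate randomized ones, which is how Lemma 1 was proved. If randomized representations are admitted in Definition 1, the lower bounds of Theorem 1 hold for every $\mu$ with the same proof. For deterministic representations the assumption is necessary.

**Proposition 1.** *On $\mathcal X=[K+1]$ there is a $K$-white source with $\binom{K+1}2$ states that is not i.i.d.*

*Proof.* Let $\mu$ be uniform and $m:=\binom{K+1}2$. List the two-element subsets of $\mathcal X$ as $\{x_j,x'_j\}$, $j\in\mathbb Z_m$. Apply Lemma 3 to the space with basis $(e_j)_{j\in\mathbb Z_m}$, with $b=e_0$, with $a$ the coefficient of $e_0$, and with

$$B(v)e_j:=\big(v(x_j)-v(x'_j)\big)e_{j+1}.$$

Each $f\in\mathcal F_K$ merges some pair $\{x_j,x'_j\}$, and then $B(v)e_j=0$ for every function $v$ of $f$. A return to $e_0$ uses every step of the cycle, so $G$ vanishes on nonempty words in such functions. By (4), $f(X)$ is i.i.d. On the other hand, the mean-zero functions $u_j:=\mathbb I_{\{x_j\}}-\mathbb I_{\{x'_j\}}$ satisfy $M_X(u_{m-1}\cdots u_0)=(2\varepsilon)^m\ne0$. ∎

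## IV. The number of labels for Markov processes

A Markov process on a continuous space need not be a finite-state source. Here the number of labels is governed by the order.

**Theorem 2.** *Let $\mu$ be nonatomic and $k\ge1$. There is a $K$-white Markov process of order $k$ with marginal $\mu$ that is not i.i.d. if and only if $k\ge K$.*

*Proof.* Let $X$ be $K$-white and Markov of order $k<K$. Apply Lemma 1 to the i.i.d. process and $X$. It shows that the multilinear form

$$M_X(v_0\cdots v_k)-\prod_{i=0}^k\mu(v_i)$$

vanishes when two letters coincide or one letter is constant. In particular, the form is alternating. Thus the distribution of $(X_0,\dots,X_k)$ and its image under a transposition add up to $2\mu^{k+1}$. It therefore has a density $1+D$, where $D$ is bounded, alternating, and integrates to zero in each variable.

It follows that $(X_1,\dots,X_k)$ has distribution $\mu^k$. Given its value $z$, the variables $X_0$ and $X_{k+1}$ are independent, with densities $1+D(x,z)$ and $1+D(z,x)=1+(-1)^kD(x,z)$. For $\mu(v)=0$ this gives

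$$M_X(v\,1\cdots1\,v)=(-1)^k\int\Big(\int v(x)D(x,z)\,\mu(dx)\Big)^2\mu^k(dz),$$

where the word on the left has $k$ ones. The left-hand side is zero by Lemma 1. So the inner integral vanishes for almost all $z$, as it also does for constant $v$. Hence $D=0$ almost everywhere, and $X$ is i.i.d. by the Markov property.

For the converse it suffices to take $k=K$. Fix a set $C$ with $0<\mu(C)<1$. Choose bounded orthonormal mean-zero functions $\varphi_0,\dots,\varphi_K$ such that $\varphi_0$ vanishes outside $C$ and the others vanish on $C$. For small $\varepsilon>0$, put

$$D(x_0,\dots,x_K):=\varepsilon\,\varphi_0(x_0)\det\big(\varphi_i(x_j)\big)_{i,j=1}^K.$$

This function integrates to zero in both $x_0$ and $x_K$. So $1+D$ is a transition density with stationary distribution $\mu^K$. The resulting process is not i.i.d., and $(X_1,\dots,X_n)$ has density

$$\prod_{i=1}^{n-K}\big(1+D(x_i,\dots,x_{i+K})\big).$$

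Expand the product. A factor $D$ is nonzero only if the first point of its window is in $C$ and all the others are outside $C$. So only terms with disjoint windows survive.

Now integrate against $\prod_iv_i(x_i)$, where all the $v_i$ are functions of one $f\in\mathcal F_K$. Each window contributes a multiple of a determinant with columns of the form $(\mu(v\varphi_j))_{j=1}^K$. Functions of $f$ form a space of dimension at most $K$, and constants give the zero column. Hence the columns span at most $K-1$ dimensions, and the determinant is zero. Only $\prod_i\mu(v_i)$ remains, so $f(X)$ is i.i.d. ∎

## V. Hidden information in stationary distributions

The processes constructed in the last two sections are small perturbations of i.i.d. ones. We now ask how much information a $K$-white process can hide.

There is one evident restriction. Suppose that $g(X_0)$ is uniform on $L$ labels, where $K$ divides $L$. Merging them into $K$ equally likely labels gives an i.i.d. series, so $h_\infty(g)\ge\log K$. Hence

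$$\lim_{k\to\infty}I_k(g)\le\log(L/K). \tag{5}$$

A single process attains all these bounds at once.

**Theorem 3.** *For every nonatomic $\mu$ there is a stationary ergodic $K$-white process with marginal $\mu$ such that $h_\infty(g)\le\log K$ for every finite-valued Borel function $g$. Equivalently,*

$$\lim_{k\to\infty}I_k(g)\ge h_0(g)-\log K.$$

*In particular, equality holds in (5) for all the $L$ and $g$ considered there.*

The proof is in the Appendix. For this process, the time-series information is zero on $\mathcal F_K$, yet the past of any finer representation leaves at most $\log K$ bits of uncertainty about its next label.

## VI. Discussion and directions for future work

Whether a small label set sees any dependence is decided by the memory of the series. Each additional label roughly doubles the number of hidden states that it can handle, but increases the Markov order by only one.

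Theorems 1 and 2 concern exact distributions and give no sample sizes. A quantitative form of Lemma 2 would be a first step towards turning Corollary 1 into a statistical test.

For deterministic representations of finite alphabets, we have not found the exact threshold. Proposition 1 shows that about $\sqrt{2m}$ labels can be necessary, while the classical argument shows that $m+1$ suffice. It would also be interesting to know whether the process in Theorem 3 can be chosen so that one of its i.i.d. representations determines the whole series.

## Appendix

*Proof of Theorem 1.* **Lower bounds.** Let $X,X'$ be nonatomic $K$-equivalent sources with $m$ and $m'$ states and different distributions. By (1), the nonzero function $T:=M_X-M_{X'}$ has a block-diagonal linear realization of dimension $m+m'$.

Among the words with $T\ne0$, choose one whose letters span a space $V$ of the least dimension $r$. Lemma 1 gives $r\ge K$. Lemma 2, applied to the words over $V$, gives

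$$m+m'\ge2^K.$$

An i.i.d. process is a one-state source, so $m'=1$ gives the bound in (i). Taking $m'=m$ gives the bound in (ii).

**Notation for the constructions.** Choose $f^*\in\mathcal F_{K+1}$ with equally likely labels. Let $\varphi=(\varphi_1,\dots,\varphi_K)$ be an orthonormal basis of the mean-zero functions of $f^*$, and put

$$\hat v:=\int v\varphi\,d\mu\in\mathbb R^K.$$

Then $\hat\varphi_j$ is the $j$th standard basis vector $e_j$. Since $\hat1=0$, for each $f\in\mathcal F_K$ we have

$$\dim\{\hat v:\ v\text{ is a function of }f\}\le K-1. \tag{6}$$

In both constructions $\beta(x)$ is linear in $\varphi(x)$. So $\int\beta\,d\mu=0$, and $f^*$ is ideal by Lemma 3.

**Construction for (i).** Let $E:=\bigoplus_{j=0}^{K-1}\Lambda^j\mathbb R^K$, which has dimension $2^K-1$. Let $\beta(x)$ be left exterior multiplication by $\varphi(x)$, with $e_1\wedge\dots\wedge e_K$ replaced by $1\in\Lambda^0\mathbb R^K$ whenever it arises. Take $b=1$, and let $a$ be the component of degree zero. Since $K\ge2$, we have $a\beta(x)b=0$, and Lemma 3 applies.

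Here $G(v_1\cdots v_l)=0$ unless $K$ divides $l$, and

$$G(v_1\cdots v_{qK})=\prod_{j=0}^{q-1}\det(\hat v_{jK+1},\dots,\hat v_{jK+K}).$$

By (6), $G$ vanishes on every nonempty word in functions of one $f\in\mathcal F_K$. Only $S=\varnothing$ then contributes to (4), so the source is $K$-white. It is not i.i.d., because $M_X(\varphi_1\cdots\varphi_K)=\varepsilon^K$.

**Construction for (ii).** Let $\mathcal C$ be the real Clifford algebra with anticommuting generators $e_1,\dots,e_K$, where

$$e_1^2=(-1)^{K(K-1)/2},\qquad e_2^2=\dots=e_K^2=1.$$

It has a basis of ordered products $e_S$, $S\subset[K]$. The element $\omega:=e_1\cdots e_K$ satisfies $\omega^2=1$, and $e_S\omega$ equals $e_{[K]\setminus S}$ up to sign. Hence each of the left ideals $E_\pm:=\mathcal C(1\pm\omega)$ has the basis $\{e_S(1\pm\omega):1\notin S\}$ and dimension $2^{K-1}$.

Apply Lemma 3 to $E_+$ and $E_-$ with the same $\varepsilon$. Take $b=1\pm\omega$, let $a$ be the coefficient of $1$, and let $\beta(x)$ be left multiplication by $\sum_j\varphi_j(x)e_j$. Again $a\beta(x)b=0$, since $K\ge2$. We obtain two sources $X^\pm$ with

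$$G_\pm(v_1\cdots v_l)=a(\hat v_1\cdots\hat v_l)\pm a(\hat v_1\cdots\hat v_l\,\omega),$$

where the products are taken in $\mathcal C$. The quantity $a(\hat v_1\cdots\hat v_l\,\omega)$ is the coefficient of $\omega$ in $\hat v_1\cdots\hat v_l$.

Suppose that the $v_i$ are functions of one $f\in\mathcal F_K$, and expand the $\hat v_i$ in a basis of the space in (6). For any vectors $u,u'$, the element $uu'+u'u$ is a scalar. By reordering factors and removing squares, we can therefore write $\hat v_1\cdots\hat v_l$ as a combination of products of at most $K-1$ vectors. Such products have no $\omega$ component. Thus $G_+=G_-$ on these words, and (4) shows that the sources are $K$-equivalent. They differ, because $M_{X^\pm}(\varphi_1\cdots\varphi_K)=\pm\varepsilon^K$. ∎

*Proof of Theorem 3.* All nonatomic Borel probability measures on Polish spaces are isomorphic [11, Theorem 17.41]. We may therefore take $\mathcal X=\{0,1\}^{\mathbb N}$, with $\mu$ the fair-coin measure. Let $p_j(x)$ denote the first $j$ digits of $x$.

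Let $\mathcal M$ be the set of $K$-white stationary distributions with marginal $\mu$. By approximation in $\mu$-measure, membership in $\mathcal M$ is equivalent to countably many conditions: for each $f\in\mathcal F_K$ that depends on finitely many digits, $f(X)$ is i.i.d. with marginal $\mu\circ f^{-1}$. These conditions are weakly closed. So $\mathcal M$ is compact and metrizable, and it contains the i.i.d. distribution. Put

$$U_j:=\{\nu\in\mathcal M:\ h^\nu_\infty(p_j)<\log K+1/j\}.$$

This set is open, since the entropy rate is the infimum of the normalized block entropies, which are continuous in $\nu$.

**The set $U_j$ is dense.** Fix $\nu\in\mathcal M$, $J\ge j$ and $l\ge1$. It suffices to find elements of $U_j$ under which the distribution of $(p_J(X_1),\dots,p_J(X_l))$ is arbitrarily close to its distribution under $\nu$.

Write $C:=\{0,1\}^J$ and $N:=2^J$. For $n\ge l$, let $Q$ be the distribution of $(p_J(X_i))_{i=1}^n$ under $\nu$. Let $W(y\mid c)$ be any channel from $C$ to $[K]$, and put $\bar W(y):=N^{-1}\sum_cW(y\mid c)$. The $K$ functions $W(y\mid p_J(\cdot))$ sum to 1. So Lemma 1, applied to the i.i.d. process and $\nu$, gives

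$$\sum_{c\in C^n}Q(c)\prod_{i=1}^nW(y_i\mid c_i)=\prod_{i=1}^n\bar W(y_i)\qquad\text{for all }y\in[K]^n. \tag{7}$$

For fixed $y$, the product on the left depends on $c$ only through the $NK$ counts of the pairs $(c_i,y_i)$. As $W$ and $y$ vary, these products therefore span a space of functions of $c$ of dimension at most $K^n(n+1)^{NK}$. Add the $N^l$ functions that give the frequencies of the words of length $l$ among the $n-l+1$ windows of $c$. By Carathéodory's theorem, there is a distribution $Q'$ on $C^n$ that gives all these functions the same expectations as $Q$ and is supported on at most

$$d_n:=K^n(n+1)^{NK}+N^l+1$$

points. In particular, $Q'$ satisfies (7) for every $W$.

Define a stationary distribution $\nu'$ as follows. Generate the first $J$ digits of the observations by concatenating independent blocks with distribution $Q'$, with a uniformly random phase. Let all further digits be independent fair bits.

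For $f\in\mathcal F_K$, apply (7) with $W(y\mid c):=\mu(f=y\mid p_J=c)$. It shows that, given the phase, $f(X)$ is i.i.d. with marginal $\mu\circ f^{-1}$. Hence $\nu'\in\mathcal M$.

Under $\nu'$, the sequence $(p_J(X_i))_{i=1}^t$ takes at most $n\,d_n^{\,t/n+2}$ values. Thus

$$h^{\nu'}_\infty(p_j)\le h^{\nu'}_\infty(p_J)\le\frac{\log d_n}{n}\longrightarrow\log K\qquad(n\to\infty),$$

and $\nu'\in U_j$ for large $n$.

With probability $(n-l+1)/n$, the window $1,\dots,l$ lies inside one block, in a uniformly distributed position. On this event $(p_J(X_i))_{i=1}^l$ has the same distribution as under $\nu$, because the expected frequencies were preserved. The total variation distance between the two distributions of this window is therefore at most $l/n$. This proves density.

**Passing to an ergodic process.** By Baire's theorem, there is $\nu\in\bigcap_jU_j$. Since $h_\infty(p_j)$ is nondecreasing in $j$, we have $h^\nu_\infty(p_j)\le\log K$ for every $j$.

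Let $\nu=\int\nu_\theta\,d\theta$ be its ergodic decomposition. An i.i.d. distribution is ergodic, and so is not a nontrivial mixture of stationary distributions. Each of the countably many conditions defining $\mathcal M$ therefore holds for almost every $\nu_\theta$.

The entropy rate of a stationary finite-valued process is the average of the entropy rates of its ergodic components [12]. By monotone convergence,

$$\int\sup_jh^{\nu_\theta}_\infty(p_j)\,d\theta\le\log K.$$

So some ergodic $\nu_\theta\in\mathcal M$ satisfies $h_\infty(p_j)\le\log K$ for all $j$. For this process and any finite-valued $g$,

$$h_\infty(g)\le h_\infty(p_j)+h\big(g(X_0)\mid p_j(X_0)\big).$$

The last term tends to 0 by martingale convergence, which gives $h_\infty(g)\le\log K$. ∎
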